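# When Is KV Cache Traffic Poisson? Tail Latency of the Transfer Link in Disaggregated LLM Services

Claude

*Autonomous unpublished manuscript*

**Abstract.** In disaggregated large language model (LLM) serving, a pool of $k$ prefill instances sends key-value (KV) caches over a shared link. The SARA framework provisions this link as an M/G/1 queue. However, one input length determines both the prefill time and the cache size, and we ask when the M/G/1 model still gives the correct latency tail at fixed hardware. When prefill time is linear in the input length, we obtain the exact decay rate for light-tailed inputs and exact asymptotics for log-normal inputs, for every $k$ and every stable bandwidth. The M/G/1 model can then underestimate extreme quantiles, but by less than a factor of two, which is sharp. The quadratic attention term destroys this guarantee. If the link is more utilized than the pool, exponential inputs produce the tail $\exp(-(C+o(1))\sqrt{x})$, with $C$ explicit. In the same regime, the M/G/1 model has the correct logarithmic tail for log-normal inputs if and only if the pool has at least three instances of spare capacity, and four make it asymptotically exact.

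## I. Introduction

Disaggregated LLM serving runs prefill and decode on separate hardware, so each request must move its KV cache across a link. Liu, Yu, Gao, and Zhang [1] assign this transfer its own service level objective (SLO). Their SARA framework describes the prefill pool as an M/G/$k$ queue, approximates its output by a Poisson process, and sizes the link as an M/G/1 queue.

For exponential inputs and linear prefill time, this step appears exact, since the departures of an M/M/$k$ queue are Poisson [2]. But the link also depends on the sizes of the departing caches, and these are not independent of the departure times. A long request occupies an instance, lets a queue form, and releases a large cache just as that queue starts to drain. Moreover, the quadratic attention term, which [1] drops from its queuing analysis because it is small for typical inputs, is largest for these requests.

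This paper determines how the two effects change the tail of the transfer latency.

### A. Related Work

Treating service times at successive stations as independent is Kleinrock's approximation [3]. Boxma [4] solved the tandem of two single servers with identical service times, which is our linear model with one instance and a link of equal speed. Its regularly varying tails were studied in [5] and its heavy traffic limit in [6]. Lelarge [7] characterized the decay rate of the time to empty a monotone-separable network, and found a phase transition for the same tandem. That quantity does not give the delay at the second station.

Several mechanisms used below have precedents. Baccelli and Foss [8] applied the single big jump principle to the stations of a single-server tandem, where an upstream heavy tail can pass to a slower downstream station. For an isolated multi-server queue, Foss and Korshunov [9] related large delays to the number of blocked servers. Bazhba et al. [10] optimized this number for Weibull service times over a finite horizon, and our constant $K$ has the same form as theirs. The term $f_1$ in Theorem 1 corresponds to the known effective bandwidth of the output of a fluid server [11].

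To our knowledge, the delay tail behind a multi-server station, with both service times determined by one size, has not been obtained before.

### B. Contributions

- For linear prefill time and light-tailed inputs, we derive the decay rate and characterize the input laws with a finite tail rate for which the M/G/1 rate is always conservative.
- For linear prefill time and log-normal inputs, we derive exact asymptotics. They agree with the M/G/1 model if and only if there is at least one instance of spare capacity.
- With the quadratic term, we derive logarithmic asymptotics for log-normal inputs, and for inputs with an exponential-order tail when the two utilizations differ.

*Notations:* We write $y^+=\max(y,0)$, and $f\sim g$ if $f/g\to1$. Limits are taken as $x\to\infty$. The positive constants $C$ and $\gamma$, and those implied by $O(\cdot)$, may depend on the system parameters and change between lines.

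## II. System Model

### A. Prefill Pool and Transfer Link

Requests arrive as a Poisson process of rate $\lambda$, with i.i.d. cache sizes $X>0$ proportional to their input lengths. In suitable data units, the compute-bound prefill time of [1] is

$$S=X+\eta X^2,\qquad \eta\ge0 .$$

The case $\eta=0$ is the linear approximation used in [1]. The $k$ instances share a first-come-first-served (FCFS) queue. Each completed cache joins an FCFS link of rate $c$. Define

$$a=\lambda\mathbb E[S],\quad b=\lambda\mathbb E[X],\quad \rho_{\rm p}=\frac ak,\quad \rho_{\rm KV}=\frac bc,\quad \Delta=k-a .$$

We assume $\rho_{\rm p},\rho_{\rm KV}<1$ and call $\Delta$ the *spare capacity*. The stationary pool is then regenerative. It is empty with positive probability, and almost surely at arbitrarily early times [12, Ch. XII].

With $\bar F(x)=\Pr(X>x)$, we consider two workloads.

- **Light-tailed:** $-x^{-1}\log\bar F(x)\to\alpha\in(0,\infty]$. We put $\Lambda(\phi)=\lambda(\mathbb E[e^{\phi X}]-1)$.
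- **Log-normal:** $X\sim\mathcal{LN}[\mu,\sigma^2]$. We put $G(x)=\mathbb E[(X-x)^+]$, so that $G(x)\sim\sigma^2x\bar F(x)/\log x$.

### B. Problem Formulation

A typical request is represented by a *tagged* request added to the Poisson input at time $0$. Let $d$ be its prefill completion time and $T_{\rm KV}$ its sojourn time at the link. Let $D[u,v]$ be the total size of the caches released in $[u,v]$. Completion times are almost surely distinct, so

$$U:=cT_{\rm KV}=\max_{u\le d}\{D[u,d]-c(d-u)\}.\tag{1}$$

Let $U_0$ be the corresponding quantity in the M/G/1 model. Its classical asymptotics for the two workloads are, respectively, [7, Eq. (1.1)], [8, Thm. 3]

$$-\frac{\log\Pr(U_0>x)}x\to\theta_0:=\sup\{\phi:\Lambda(\phi)\le c\phi\},\qquad \Pr(U_0>x)\sim\frac{\lambda G(x)}{c-b}.\tag{2}$$

Our problem is to find the counterparts of (2) for $U$. These describe the $p_{\rm SLO}$-quantile of the transfer latency as $p_{\rm SLO}\to1$.

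## III. Analysis

### A. Linear Prefill Time

#### 1) Light-Tailed

For $c<k$, define

$$f_1(\phi)=\frac{k\phi-\Lambda(\phi)}{k-c},\qquad f_2(\phi)=\alpha-\frac{\Lambda(\phi)}k .$$

**Theorem 1.** *Let $\eta=0$ and let $X$ be light-tailed. Then $-x^{-1}\log\Pr(U>x)\to\theta^\star$, where $\theta^\star=\alpha$ if $c\ge k$, and*

$$\theta^\star=\max_{0\le\phi\le\theta_0}\min\{f_1(\phi),f_2(\phi)\}\qquad\text{if }c<k.\tag{3}$$

The term $f_1$ accounts for a surge of input that the pool passes on at rate at most $k$. The term $f_2$ accounts for a *convoy*: long requests block all $k$ instances, finish together, and are followed by the queue that formed behind them.

**Corollary 1.** *In the setting of Theorem 1, the following hold.*

*(i) If $c<k$, then $\theta_0/\theta^\star\le1+c/k<2$. For each pair $c<k$, no constant below $1+c/k$ works for all input laws and stable arrival rates.*

*(ii) Fix $k$ and an input law with $\alpha<\infty$. Then $\theta^\star\ge\theta_0$ for all stable $(\lambda,c)$ if and only if*

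$$H(\phi)=(\alpha-\phi)\big(\mathbb E[e^{\phi X}]-1\big)$$

*is nondecreasing on $(0,\alpha)$.*

*(iii) For exponential inputs, with $\hat\rho=\sqrt{\rho_{\rm p}}\,(1-\sqrt{\rho_{\rm p}}+\rho_{\rm p})$,*

$$\frac{\theta^\star}{\alpha}=\begin{cases}
1-\rho_{\rm KV}, & \rho_{\rm KV}\ge\sqrt{\rho_{\rm p}},\\[3pt]
\rho_{\rm KV}(1-\sqrt{\rho_{\rm p}})^2/(\rho_{\rm KV}-\rho_{\rm p}), & \hat\rho\le\rho_{\rm KV}<\sqrt{\rho_{\rm p}},\\[3pt]
\tfrac12\Big(1+\rho_{\rm p}+\sqrt{(1+\rho_{\rm p})^2-4\rho_{\rm KV}}\Big), & \rho_{\rm p}<\rho_{\rm KV}<\hat\rho,\\[3pt]
1, & \rho_{\rm KV}\le\rho_{\rm p}.
\end{cases}$$

*Here $\theta^\star=\theta_0$ in the first case and $\theta^\star>\theta_0$ in the others.*

The proofs are in Appendix B.

**Remark 1.** The ratio $\theta_0/\theta^\star$ is the limiting ratio of the true quantile to the M/G/1 quantile. For exponential inputs the departures are exactly Poisson, yet this ratio equals one only when $\rho_{\rm p}\le\rho_{\rm KV}^2$. For Gamma inputs with coefficient of variation above one, $H(\phi)\to0$ as $\phi\to\alpha$. The M/G/1 model is therefore optimistic for some configurations.

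#### 2) Heavy-Tailed

For $\Delta<1$, define $\kappa=1+(k-c)(1/\Delta-1)$.

**Theorem 2.** *Let $\eta=0$ and let $X$ be log-normal. If $\Delta\ge1$, then $\Pr(U>x)\sim\Pr(U_0>x)$. If $\Delta<1$, then*

$$\Pr(U>x)\sim\begin{cases}
\lambda\kappa\left(\dfrac1{c-a}+\dfrac{k}{a(k-c)}\right)G(x/\kappa), & c<k,\\[10pt]
\dfrac{\lambda k(1-\Delta)}{a\Delta}\,x\bar F(x), & c=k,\\[10pt]
\dfrac{\lambda k}{a(c-k)}\,G(x), & c>k.
\end{cases}$$

The proof is in Appendix D. When $\Delta<1$, the M/G/1 model underestimates the violation probability in all three cases, and by an unbounded factor if $c\le k$.

For $c<k$, the quantile ratio tends to $\kappa$. We have $\kappa-1<1-\Delta\le a/k<c/k$, so the bound of Corollary 1(i) persists. Moreover, $\kappa\to2$ when $\Delta\to0$ and $c-a=o(\Delta)$.

### B. Quadratic Prefill Time

A saturated pool releases data at rate $kb/a$, which exceeds $c$ exactly when $\rho_{\rm KV}>\rho_{\rm p}$. Define

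$$\chi=\frac{(kb/a-c)^+}{\Delta},\qquad K=\min_{j\in\mathbb Z,\ \Delta<j\le k}\frac{j}{\sqrt{j-\Delta}},$$

$$\theta_{\rm s}=\sup\big\{\theta\ge0:\mathbb E[e^{\theta(X-cS/k)}]\le1\big\}.$$

#### 1) Light-Tailed

**Theorem 3.** *Let $\eta>0$ and let $X$ be light-tailed with $\alpha<\infty$.*

*(i) If $\rho_{\rm KV}>\rho_{\rm p}$, then $-x^{-1/2}\log\Pr(U>x)\to\alpha K/\sqrt{\eta\chi}$.*

*(ii) If $\rho_{\rm KV}<\rho_{\rm p}$, then $-x^{-1}\log\Pr(U>x)\to\min\{\alpha,\theta_{\rm s}\}$.*

The proof is in Appendix C. In case (i), the latency is heavy-tailed for every $\eta>0$, although the transfer times are light-tailed. In case (ii), the decay rate does not depend on $\lambda$.

#### 2) Heavy-Tailed

**Theorem 4.** *Let $\eta>0$ and let $X$ be log-normal. Then*

$$\frac{\log\Pr(U>x)}{\log\Pr(U_0>x)}\to\omega:=\begin{cases}\min\{1,(\lfloor\Delta\rfloor+1)/4\},&\rho_{\rm KV}>\rho_{\rm p},\\ 1,&\rho_{\rm KV}\le\rho_{\rm p}.\end{cases}$$

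*Moreover, $\Pr(U>x)\sim\Pr(U_0>x)$ if $\Delta\ge4$, or if $\Delta>1$ and $\rho_{\rm KV}\le\rho_{\rm p}$.*

The proof is in Appendix D. An input of length $\sqrt x$ blocks an instance for a time of order $x$. On the logarithmic scale, four such inputs are as rare as one input of length $x$, which explains the number four.

## IV. Insights

### A. A Bandwidth Threshold Independent of Traffic

The condition $\rho_{\rm KV}<\rho_{\rm p}$ is equivalent to $c>k\,\mathbb E[X]/\mathbb E[S]$. This threshold depends on the pool size and not on the arrival rate.

In the setting of Theorem 3, the latency quantile is of order $\log\frac1{1-p_{\rm SLO}}$ above the threshold and of order $\log^2\frac1{1-p_{\rm SLO}}$ below it. Adding a prefill instance without adding bandwidth can therefore make a light latency tail heavy.

### B. The Value of Spare Instances

Consider log-normal inputs with $\rho_{\rm KV}>\rho_{\rm p}$, and let $q$ be the M/G/1 quantile. Theorems 2 and 4 give the following true quantiles as $p_{\rm SLO}\to1$.

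| Spare capacity | Linear prefill | Quadratic prefill |
|---|---|---|
| $0<\Delta<1$ | $(\kappa+o(1))q$ | $q^{2+o(1)}$ |
| $1\le\Delta<2$ | $(1+o(1))q$ | $q^{\sqrt2+o(1)}$ |
| $2\le\Delta<3$ | $(1+o(1))q$ | $q^{2/\sqrt3+o(1)}$ |
| $3\le\Delta<4$ | $(1+o(1))q$ | $q^{1+o(1)}$ |
| $\Delta\ge4$ | $(1+o(1))q$ | $(1+o(1))q$ |

The thresholds do not depend on $k$, $\mu$ or $\sigma$. A large pool alone thus does not justify the Poisson approximation in the tail.

### C. Scope

These are limits at fixed hardware, for input laws that are not truncated by a context window. We do not estimate the level at which they become accurate, and for small $\eta$ it may be very high. They do not contradict the measurements of [1] at moderate percentiles. For $\eta>0$, we leave open the light-tailed cases $\rho_{\rm KV}=\rho_{\rm p}$ and $\alpha=\infty$.

## V. Conclusion

We derived tail asymptotics for the KV cache transfer latency without approximating the output of the prefill pool. For the two workloads considered, linear prefill time keeps extreme quantiles below twice their M/G/1 values. With the quadratic term, they can grow as the square of those values. The outcome is governed by the spare capacity of the pool and by which stage is more utilized.

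## Appendix A: Sample-Path Estimates

For an interval $I$, let $S(I)$ and $X(I)$ be the totals over the requests arriving in $I$. Let $W(t)$ be the unfinished prefill work, taken right-continuous, and let $P[u,v]$ be the prefill work performed in $[u,v]$. Let $t_0$ attain the maximum in (1).

Let $\beta(t)$ be the smallest $u\le t$ such that no instance idles during $(u,t)$. No request is waiting just before $\beta=\beta(t)$, and

$$W(t)=W(\beta-)+S([\beta,t])-k(t-\beta).\tag{4}$$

Given a level $\ell$, a request is *short* if $S\le\ell$. A superscript ${\rm s}$ restricts a quantity to short requests.

### A. Concentration and Localization

**Lemma 1.** *Let $R\ge1$, let $\ell$ be large, and let $z\ge4\ell$. Let $\mathcal F(R,\ell,z)$ be the event that every interval $I\subset[-R,R]$ satisfies*

$$\big|S^{\rm s}(I)-a|I|\big|\le z+|I|/\ell,\qquad \big|X^{\rm s}(I)-b|I|\big|\le z+|I|/\ell .$$

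*Then $\Pr(\mathcal F^c)\le CR^2e^{-\gamma z/\ell}$.*

*Proof.* Omit the tagged request and take $\vartheta=\pm\gamma/\ell$. Since $e^y-1-y\le y^2$ for $|y|\le1$,

$$\log\mathbb E\big[e^{\vartheta(S^{\rm s}(I)-a|I|)}\big]\le\lambda|I|\big(\vartheta^2\mathbb E[S^2]+|\vartheta|\,\mathbb E[S;S>\ell]\big)\le|\vartheta||I|/\ell$$

for small $\gamma$ and large $\ell$. A deviation above $z/2+|I|/\ell$ thus has probability at most $2e^{-\gamma z/(2\ell)}$. Take a union bound over intervals with integer endpoints. The remaining $z/2$ covers rounding and the tagged request. The same argument applies to $X\le S$. ∎

From now on, $L=x^8$. In the log-normal case, $Q=(\log x)^2/(2\sigma^2)$.

**Lemma 2.** *For large $x$, there is an event $\mathcal E$ on which:*

*(a) $|t_0|\le L/8$ and $d\le L/8$;*

*(b) for $|t|\le L$, we have $t-\beta(t)\le L/8$, and every request in the pool at $t-$ arrived after $t-L/8$.*

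*Its complement has probability at most $e^{-\gamma x^2}$ for light-tailed inputs and at most $e^{-3Q}$ for log-normal inputs.*

*Proof.* Fix a small $\delta>0$ and put $e(t)=\delta(L+|t|)$. Let $\mathcal E$ be the event that, for every $t$ and every interval $I$ with endpoints $0$ and $t$, the totals $S(I)$ and $X(I)$ are within $e(t)$ of $a|t|$ and $b|t|$. Applying Lemma 1 with $R=2^iL$, $\ell=\sqrt R$ and $z=\delta R/4$ gives

$$\Pr(\mathcal E^c)\le C\sum_{R=2^iL,\ i\ge0}\Big(R^2e^{-\gamma\sqrt R}+R\Pr(S>\sqrt R)\Big).$$

Since $\Pr(S>\sqrt R)\le\bar F(\gamma R^{1/4})$, the probability bounds follow.

On $\mathcal E$, a request arriving at $u$ has $S\le2e(u)$. We claim that $W(t)\le C_0e(t)$ for all $t$, where $C_0=4k+2$. Argue by induction over arrival epochs, starting when the pool is empty, and assume the claim at the arrival epochs before $t$.

A request arriving at $u$ stays in the pool for at most $W(u)$. If it is present at $v-$ with $v\le t$, then $v-u\le C_0e(u)$. For small $\delta$ this gives $e(u)\le2e(v)$, so that $S\le4e(v)$ and $v-u\le2C_0e(v)$. Taking $v=\beta(t)$ in (4), we obtain

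$$0\le W(t)\le(4k+1)e(\beta)+e(t)-\Delta(t-\beta)\le C_0e(t)-\tfrac12\Delta(t-\beta).$$

This proves the claim and, for small $\delta$, part (b).

Next, $d\le W(0)\le C_0\delta L$. The requests counted in $D[t_0,d]$ arrived in $[t_0-2C_0e(t_0),d]$. Hence

$$0<U\le-(c-b)(d-t_0)+C\delta(L+|t_0|),$$

with $C$ independent of $\delta$. Part (a) follows for small $\delta$. ∎

### B. Upper Bounds

**Lemma 3.** *Let $X$ be light-tailed, $\theta>0$ and $0\le\alpha'<\alpha$. Let $\psi$ be a function with $\Lambda_\psi:=\lambda\mathbb E[e^{\psi(X)}-1]<\infty$. Suppose that on $\mathcal E$ there are an interval $I\subset[-L,L]$ and a set $J$ of at most $2k+1$ requests arriving in $[-L,L]$, including the tagged one, such that*

$$\theta U\le\alpha'\sum_{i\in J}X_i+\sum_{i\in I\setminus J}\psi(X_i)-\Lambda_\psi|I| .$$

*Here $I\setminus J$ denotes the requests arriving in $I$ that are not in $J$. Then $\limsup x^{-1}\log\Pr(U>x)\le-\theta$.*

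*Proof.* For the Poisson input, let $M$ be the supremum of $\exp(\sum_{i\in I}\psi(X_i)-\Lambda_\psi|I|)$ over $I\subset[-L,L]$. For fixed $I$, this exponential has mean one. Round $I$ inward to integer endpoints. Each of the at most two leftover unit cells contributes an independent factor of at most $\exp(|\Lambda_\psi|+\sum\psi^+)$, which has finite mean. Thus $\mathbb E[M]\le CL^2$.

Now sum over the choices of $J$. By the multivariate Mecke formula [13, Ch. 4], the untagged members of $J$ can be integrated against the intensity, while the remaining points keep their Poisson law. Therefore

$$\mathbb E[e^{\theta U};\mathcal E]\le\mathbb E[e^{\alpha'X}]\,\mathbb E[M]\sum_{n=0}^{2k}\big(2\lambda L\,\mathbb E[e^{\alpha'X}]\big)^n .$$

The right side is polynomial in $x$. Markov's inequality and Lemma 2 complete the proof. ∎

Call a request *long* if it arrives in $[-L,L]$ and has $S>\ell$. Let $\Sigma_X$ and $\Sigma_S$ be the totals over long requests, and let $P^{\rm l}$ be the work performed on them. Let $s_i$ be the total long work assigned to instance $i$, and put

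$$\Psi=\max_{h\ge0}\Big\{\sum_{i=1}^k\min(s_i,h)-\Delta h\Big\}.$$

**Lemma 4.** *On $\mathcal E\cap\mathcal F(L,\ell,z)$ with $\ell$ large, the following hold for $t$ and $u\le v$ in $[-L/2,L/2]$, where $h=t-\beta(t)$:*

$$W^{\rm s}(t)=P^{\rm l}[\beta(t),t]-\Delta h+O(z+h/\ell),\tag{5}$$

$$P^{\rm s}[u,v]=W^{\rm s}(u)-W^{\rm s}(v)+a(v-u)+O(z+(v-u)/\ell),\tag{6}$$

$$D^{\rm s}[u,v]=(b/a)P^{\rm s}[u,v]+O(z+(v-u)/\ell).\tag{7}$$

*Moreover,*

$$U\le\Sigma_X+\chi\Psi+O(z+\Sigma_S/\ell).\tag{8}$$

*Proof.* By Lemma 2, all requests involved arrive in $[-L,L]$. Equations (5) and (6) follow from conservation of work and $W^{\rm s}(\beta(t)-)\le k\ell$.

By FCFS, the requests that start service in $[u,v]$ are those arriving in some interval $I$. At most $k$ requests are in service at each endpoint, so $P^{\rm s}[u,v]=S^{\rm s}(I)+O(\ell)$ and $D^{\rm s}[u,v]=X^{\rm s}(I)+O(\ell)$. Since $P^{\rm s}[u,v]\le k(v-u)$, we have $|I|=O(z+v-u)$. This gives (7).

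As $W^{\rm s}\ge0$, (5) gives $h=O(z+\Sigma_S)$. Hence $w:=W^{\rm s}(t_0)\le\Psi+O(z+\Sigma_S/\ell)$. With $g=d-t_0$, (6) and (7) give

$$U\le\Sigma_X+\Big[\frac ba\min(kg,\,w+ag)-cg\Big]+O(z+g/\ell).$$

Since $U>0$ and $b<c$, we have $g=O(z+\Sigma_S)$. The bracket is largest at $g=0$ or $g=w/\Delta$, so it is at most $\chi w$. ∎

### C. Lower Bound

**Lemma 5.** *Let $\psi$ be a linear combination of $X$ and $S$ for which*

$$r=\lambda\mathbb E[Se^\psi],\qquad r'=\lambda\mathbb E[Xe^\psi],\qquad \Gamma=\lambda\mathbb E[\psi e^\psi-e^\psi+1]$$

*are finite. Let either $j=\xi=0$, or $j\in\{1,\dots,k\}$ and $\xi\in(0,1)$. Assume $j\xi+r\le k$. For small $\varepsilon>0$ and large $n$, there is an event of probability at least*

$$\gamma\,\Pr\big(\xi n\le S\le(\xi+\varepsilon)n\big)^j\,e^{-n(\Gamma+C\varepsilon)}$$

*on which*

$$U\ge X_{\rm B}+n\Big[r'-\frac{r'}r(k-j)\xi-c(1-\xi)\Big]-C\varepsilon n .\tag{9}$$

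*Here $X_{\rm B}$ is the total size of $j$ requests with $S\ge\xi n$, and $C$ does not depend on $\varepsilon$. If $j\xi+r=k$, the bracket equals $(1-\xi)(kr'/r-c)$.*

*Proof.* We require four independent events.

1. The pool is empty at time $-n-1$.
2. Exactly $j$ requests, the *blockers*, arrive in $(-n-1,-n]$, each with $\xi n\le S\le(\xi+\varepsilon)n$.
3. On $(-n,0)$, the cumulative inputs of $S$ and $X$ stay within $\varepsilon n$ of the lines with slopes $r$ and $r'$.
4. The tagged request has $S\le\varepsilon n$.

If the Poisson intensity is multiplied by $e^\psi$, the third event has probability tending to one, by the law of large numbers. On that event, the likelihood ratio of the original law to the new one is at least $e^{-n(\Gamma+C\varepsilon)}$. This proves the probability bound. Note that every request arriving in $(-n,0]$ has $X\le S\le2\varepsilon n$.

We show that $d\le W(0)\le C\varepsilon n$. If $\beta(0)\le-n$, the pool performs work $kn$ during $(-n,0)$, and the bound follows from $j\xi+r\le k$. Otherwise let $h=-\beta(0)<n$. At time $-h$, each blocker has remaining work at most $(\xi n-n+h)^++\varepsilon n\le\xi h+\varepsilon n$. Then (4) gives $W(0)\le(j\xi+r-k)h+C\varepsilon n\le C\varepsilon n$.

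The blockers start on arrival and finish in $[u_0,0]$, where $u_0=-n-1+\xi n$. The other requests that start in $(-n,u_0)$ use at most $k-j$ instances, so their total work is at most $(k-j)\xi n+C\varepsilon n$. They form an initial segment of the arrivals after $-n$, so their total size is at most $(r'/r)(k-j)\xi n+C\varepsilon n$. By time $d$, all but at most $k$ of the requests arriving in $(-n,0)$ have finished. Taking $u=u_0$ in (1) gives (9). ∎

In each application, we take $n$ proportional to $x$ so that (9) gives $U>x$. We then let $x\to\infty$, followed by $\varepsilon\to0$. For log-normal inputs, and for light-tailed inputs with $\alpha<\infty$, the tail of $S$ is rapidly varying. Hence $\Pr(\xi n\le S\le(\xi+\varepsilon)n)\sim\Pr(S\ge\xi n)$.

## Appendix B: Light-Tailed Analysis for Linear Prefill Time

### A. Proof of Theorem 1

*Lower bound on the probability.* For $c\ge k$, it suffices that $U$ is at least the size of the tagged request.

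Let $c<k$, and let $\phi_1$ maximize the strictly concave function $f_1$ on $[0,\theta_0]$. On this interval, $f_1(\phi)\ge\phi$ and $f_2$ is nonincreasing. Also, $f_1(0)=0<f_2(0)$. Write $\phi^\star$ for the maximizer in (3). We apply Lemma 5 with $\psi=\phi^\star X$, so that $r=r'=\Lambda'(\phi^\star)$ and $\Gamma=\phi^\star r-\Lambda(\phi^\star)$.

- Suppose $f_1(\phi_1)\le f_2(\phi_1)$. Then $\phi^\star=\phi_1$ and $\phi_1\le\theta^\star=f_1(\phi_1)<\alpha$. Either $\phi_1<\theta_0$ and $r=k$, or $\phi_1=\theta_0$, $\Lambda(\theta_0)=c\theta_0$ and $c<r\le k$. In both cases $\Gamma=\theta^\star(r-c)$. With $j=0$, (9) gives $U\ge n(r-c-C\varepsilon)$.

- Suppose $f_1(\phi_1)>f_2(\phi_1)$. Then $\alpha<\infty$, and $\theta^\star=f_1(\phi^\star)=f_2(\phi^\star)$ with $\phi^\star<\phi_1$, so $r<k$. Take $j=k$ and $\xi=1-r/k$. Since $X_{\rm B}\ge k\xi n$, (9) gives $U\ge n(k-cr/k-C\varepsilon)$. Up to $C\varepsilon$, the exponential cost per unit of $n$ is
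$$\alpha(k-r)+\phi^\star r-\Lambda(\phi^\star)=\theta^\star(k-cr/k).$$
This identity follows by substituting $\alpha=\theta^\star+\Lambda(\phi^\star)/k$ and $k\phi^\star=\Lambda(\phi^\star)+(k-c)\theta^\star$.

In either case, $\liminf x^{-1}\log\Pr(U>x)\ge-\theta^\star$.

*Upper bound on the probability.* If $c\ge k$, take $\phi=0$ and any $\theta\in(0,\alpha)$. If $c<k$, take $(\phi,\theta)=(1-\varepsilon)(\phi^\star,\theta^\star)$. By convexity of $\Lambda$, both choices satisfy

$$0\le\phi\le\theta,\qquad (\theta-\phi)k-\theta c\le-\Lambda(\phi),\qquad \alpha':=\theta+\Lambda(\phi)/k<\alpha,\tag{10}$$

and $\zeta:=\phi-\Lambda(\phi)/k$ lies in $[0,\phi]$.

Put $\beta=\beta(t_0)$, $h=t_0-\beta$, $g=d-t_0$ and $I=[\beta,d]$. Let $J$ consist of the tagged request and the requests in service at $\beta-$ or at $t_0-$. For $i\in J$, define two quantities:

- $r_i$ is its remaining work at $\beta-$, or $X_i$ if it has not yet arrived.
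- $a_i$ is its attained service at $t_0$ if it is in service at $t_0-$, and $0$ otherwise.

We have $r_i,a_i\le X_i$. Work counted in both is performed during $[\beta,t_0]$, so $r_i+a_i\le X_i+h$. Hence

$$\phi r_i+\theta a_i=(\phi-\zeta)r_i+(\theta-\zeta)a_i+\zeta(r_i+a_i)\le\alpha'X_i+\zeta h.\tag{11}$$

The term $\zeta h$ is needed only when $a_i>0$, which holds for at most $k$ requests.

Since $S=X$, we have $U\le\sum_Ja_i+P[t_0,d]-cg$. The work performed satisfies both

$$P[t_0,d]\le kg\qquad\text{and}\qquad P[t_0,d]\le\sum_{i\in J}r_i+\sum_{i\in I\setminus J}X_i-kh .$$

Combine these with weights $\theta-\phi$ and $\phi$. By (10), (11) and $k\zeta-k\phi=-\Lambda(\phi)$,

$$\theta U\le\alpha'\sum_{i\in J}X_i+\phi\sum_{i\in I\setminus J}X_i-\Lambda(\phi)(h+g).$$

On $\mathcal E$, Lemma 2 places $I$ and the arrival times of $J$ in $[-L,L]$. Apply Lemma 3 with $\psi(X)=\phi X$, and let $\theta\uparrow\theta^\star$. ∎

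### B. Proof of Corollary 1

(i) At $\phi=\theta_0/(1+c/k)$, we have $f_1(\phi)\ge\phi$ and $f_2(\phi)\ge\theta_0-c\phi/k=\phi$. This proves the bound.

For sharpness, inserting $\Lambda(\phi)\ge b\phi$ into (3) gives

$$\theta^\star\le\alpha\Big(1+\frac{b(k-c)}{k(k-b)}\Big)^{-1}.$$

Let $X$ be a unit exponential with probability $\varepsilon^2$ and equal $\varepsilon$ otherwise. Choose $\lambda$ to keep $b$ fixed. As $\varepsilon\to0$, we have $\Lambda(\phi)\to b\phi$ for each $\phi<1$, so $\theta_0\to\alpha=1$. Now let $b\uparrow c$.

(ii) Suppose that $c<k$, $\phi<\theta_0<\alpha$ and $f_2(\phi)=\theta_0$. Then $\Lambda(\phi)=k(\alpha-\theta_0)$ and $\Lambda(\theta_0)=c\theta_0$, so

$$f_1(\phi)-\theta_0=\frac{c\theta_0-k(\alpha-\phi)}{k-c}=\frac{\lambda\,[H(\theta_0)-H(\phi)]}{(k-c)(\alpha-\theta_0)}.\tag{12}$$

Let $H$ be nondecreasing. Then $\Lambda(\phi)\to\infty$ as $\phi\uparrow\alpha$, so $\theta_0<\alpha$. If $c\ge k$ or $f_2(\theta_0)\ge\theta_0$, then $\theta^\star\ge\theta_0$ directly. Otherwise $f_2(\phi)=\theta_0$ for some $\phi<\theta_0$, and (12) gives $\theta^\star\ge\theta_0$.

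Conversely, let $H(\phi)>H(\theta)$ for some $0<\phi<\theta<\alpha$. Since $(\mathbb E[e^{tX}]-1)/t$ increases in $t$, we have $(\alpha-\phi)\phi>(\alpha-\theta)\theta$, that is, $\phi+\theta>\alpha$. Choose $\lambda$ and $c$ so that $\Lambda(\phi)=k(\alpha-\theta)$ and $\Lambda(\theta)=c\theta$. Then $\theta_0=\theta$ and $b<c$. Moreover, $H(\phi)>H(\theta)$ gives $c\theta<k(\alpha-\phi)<k\theta$, so $c<k$ and the system is stable.

By (12), $f_1(\phi)<\theta_0=f_1(\theta_0)$. Concavity gives $f_1<\theta_0$ on $[0,\phi]$, while $f_2<\theta_0$ on $(\phi,\theta_0]$. Hence $\theta^\star<\theta_0$.

(iii) Scale so that $\alpha=1$, and write $p=\rho_{\rm p}$ and $q=\rho_{\rm KV}$. The case $q\le p$ is the case $c\ge k$. Otherwise,

$$\Lambda(\phi)/k=\frac{p\phi}{1-\phi},\qquad \frac ck=\frac pq,\qquad \theta_0=1-q,\qquad \phi_1=\min(1-q,\,1-\sqrt p).$$

If $q\ge\sqrt p$, then $f_2(\theta_0)\ge\theta_0$ and $\theta^\star=\theta_0$.

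If $q<\sqrt p$, then $f_1(\phi_1)=q(1-\sqrt p)^2/(q-p)>\theta_0$ and $f_2(\phi_1)=1-\sqrt p+p$. The former is at most the latter exactly when $q\ge\hat\rho$.

For $q<\hat\rho$, eliminating $\phi$ from $f_1=f_2=\theta^\star$ gives $\theta^\star(1+p-\theta^\star)=q$. The larger root applies, because $\theta^\star>1-\sqrt p+p\ge(1+p)/2$. The same inequality gives $\theta^\star-\theta_0=p\theta^\star-(1-\theta^\star)^2>0$. ∎

## Appendix C: Light-Tailed Analysis for Quadratic Prefill Time

### A. Proof of Theorem 3(i)

For an integer $j\in(\Delta,k]$, apply Lemma 5 with $\psi=0$ and $\xi=\Delta/j$. Then $\Gamma=0$ and

$$U\ge\xi n(j-\Delta)\chi-C\varepsilon n .$$

The blockers have probability $\exp(-(j\alpha+o(1))\sqrt{\xi n/\eta})$. Optimizing over $j$ gives the lower bound on $\Pr(U>x)$.

For the upper bound, we first show that

$$\Psi\le K^{-2}\Big(\sum_{i=1}^k\sqrt{s_i}\Big)^2.\tag{13}$$

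The function $K^{-2}(\sum_i\sqrt{u_i})^2-\sum_iu_i+\Delta$ is concave on $[0,1]^k$, since each $\sqrt{u_iu_{i'}}$ is concave. It is nonnegative at the vertices by the definition of $K$, and hence on the whole cube. Taking $u_i=\min(s_i,h)/h$ and multiplying by $h$ proves (13).

Take $\ell=x^{1/4}$ and $z=x^{7/8}$. Then $\mathcal E\cap\mathcal F$ fails with probability at most $e^{-\gamma x^{5/8}}$. Long requests satisfy $\sqrt S=(\sqrt\eta+o(1))X$ uniformly, so $\sum_i\sqrt{s_i}\le(\sqrt\eta+o(1))\Sigma_X$.

Fix $y<K/\sqrt{\eta\chi}$. If $\Sigma_X\le y\sqrt x$, then $\Sigma_S=O(x)$. On $\mathcal E\cap\mathcal F$, (8) and (13) then give

$$U\le(\chi\eta y^2/K^2+o(1))\,x<x .$$

For $0<\theta<\alpha$,

$$\mathbb E[e^{\theta\Sigma_X}]\le\mathbb E[e^{\theta X}]\exp\big(2\lambda L\,\mathbb E[e^{\theta X};S>\ell]\big)=O(1).$$

Thus $\Pr(\Sigma_X>y\sqrt x)\le Ce^{-\theta y\sqrt x}$. Let $\theta\uparrow\alpha$ and $y\uparrow K/\sqrt{\eta\chi}$. ∎

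### B. Proof of Theorem 3(ii)

Put $Y=X-cS/k$. It is bounded above and has negative mean, so $\theta_{\rm s}\in(0,\infty]$.

Let $I$ be the arrival interval of the requests that start service in $[t_0,d]$. Let $J$ consist of the tagged request and those in service just before $t_0$ or just after $d$. The requests in $I\setminus J$ are served entirely within $[t_0,d]$, so their total work is at most $k(d-t_0)$. Hence

$$U\le\sum_{i\in J}X_i+\sum_{i\in I\setminus J}Y_i .$$

For $0<\theta<\min(\alpha,\theta_{\rm s})$ and $\psi=\theta Y$, we have $\Lambda_\psi\le0$. Lemmas 2 and 3, with $\alpha'=\theta$, give the upper bound.

For the lower bound, $\Pr(U>x)\ge\bar F(x)$ accounts for $\alpha$. Suppose that $\theta_{\rm s}<\infty$, and take $\psi=\theta_{\rm s}Y$ in Lemma 5. Then $\mathbb E[e^\psi]=1$, and strict convexity gives

$$\Gamma=\theta_{\rm s}(r'-cr/k)>0 .$$

As $S$ increases, $Y$ changes sign once, from positive to negative, at some value $S_0$. Therefore

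$$r-a=\lambda\mathbb E[(S-S_0)(e^\psi-1)]\le0,$$

so $r<k$. With $j=k$ and $\xi=1-r/k$, (9) gives $U\ge n(r'-cr/k-C\varepsilon)$. The blockers have probability $e^{-O(\sqrt n)}$, so $\liminf x^{-1}\log\Pr(U>x)\ge-\theta_{\rm s}$. ∎

## Appendix D: Log-Normal Analysis

Take $\ell=x^{1-2\varepsilon}$ and $z=x^{1-\varepsilon}$ with $0<\varepsilon\le1/50$, and put $\nu=(1-2\varepsilon)^2$. We have $\bar F(x^u)=e^{-(u^2+o(1))Q}$ for $u>0$, and powers of $x$ are $e^{o(Q)}$. In particular, $\Pr(U_0>x)=e^{-(1+o(1))Q}$.

Call a quantity *negligible* if it is $O(e^{-(1+\gamma)Q})$. The complement of $\mathcal E\cap\mathcal F$ has negligible probability, and we work on $\mathcal E\cap\mathcal F$ throughout.

### A. The Logarithmic Limit in Theorem 4

Let $\eta>0$, and call a long request a *giant* if $X>\ell$. By the Poisson property, a giant exists with probability at most $e^{-(\nu+o(1))Q}$. There are at least $j$ long requests with probability at most $e^{-(j\nu/4+o(1))Q}$.

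If there is no giant and there are at most four long requests, then $\Sigma_X\le4\ell$ and $\Sigma_S=O(\ell^2)$. In that case, (8) gives $U\le\chi\Psi+O(z)$. Moreover, $\Psi=0$ if there are at most $\Delta$ long requests. Thus $U>x$ requires a giant or at least $j_1$ long requests, where

$$j_1=\min(5,\lfloor\Delta\rfloor+1)\ \text{ if }\chi>0,\qquad j_1=5\ \text{ if }\chi=0 .$$

Letting $\varepsilon\to0$ gives $\Pr(U>x)\le e^{-(\omega+o(1))Q}$.

Conversely, $\Pr(U>x)\ge\bar F(x)$. If $\chi>0$, apply Lemma 5 with $\psi=0$, $j=\lfloor\Delta\rfloor+1$ and $\xi=\Delta/j$. This gives $\Pr(U>x)\ge e^{-(j/4+o(1))Q}$, which proves the limit.

### B. Reduction to One Long Request

We now prove Theorem 2 and the equivalence in Theorem 4. Fix $\varepsilon=1/50$, so that $5\nu/4>1$.

If $\eta=0$, two long requests occur with negligible probability, and (8) gives $U=O(z)$ if there is none. If $\eta>0$, the hypotheses give $j_1=5$. Five long requests, or a giant together with another long request, occur with probability at most $e^{-(5\nu/4+o(1))Q}$. A long request with $X>x^{1+\varepsilon}$ also has negligible probability.

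We may therefore assume that there is exactly one long request, of size $y\le x^{1+\varepsilon}$, arriving at some time $-s$. Note that $y/\ell\le z$. If $|s|>L/2$, Lemma 2 shows that this request is absent from the pool during $[\beta(t_0),d]$, and the proof of (8) gives $U=O(z)$. So let $|s|\le L/2$.

Suppose first that the tagged request is short. We construct a threshold $s_0=s_0(y)$ and a function $\bar U_y$, vanishing for $s<s_0$, such that

$$U=\bar U_y(s)+O(z)\ \text{ if }|s-s_0|>Cz,\qquad U\le y+O(z)\ \text{ otherwise}.\tag{14}$$

Let $m(y,x)$ be the Lebesgue measure of $\{s:\bar U_y(s)>x\}$.

**Case 1: $\Delta>1$, or $\Delta=1$ and $\eta=0$.** In (5), we have $P^{\rm l}\le h$. Also, $h=O(z)$ if $\Delta>1$, and $h=O(z+y)$ if $\eta=0$. Hence $W^{\rm s}=O(z)$ on $[-L/2,L/2]$.

While a request waits, at least $k-1\ge1$ instances serve short requests ahead of it. All waiting times in this window are therefore $O(z)$. Thus $d=O(z)$, and the long request finishes at time $s_0-s+O(z)$, where $s_0=y+\eta y^2$. By (6) and (7),

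$$D^{\rm s}[u,v]=b(v-u)+O(z+(v-u)/\ell).\tag{15}$$

Now (1) gives (14), with $\bar U_y(s)=(y-(c-b)(s-s_0))^+$ for $s\ge s_0$. Consequently,

$$m(y,x)=\frac{(y-x)^+}{c-b}.\tag{16}$$

**Case 2: $\Delta<1$ and $\eta=0$.** Here $a=b$. By (5), $W^{\rm s}(-s)=O(z)$, so the long request waits for a time $O(z)$. Move the time origin to the start of its service. It then finishes at time $y$, and the tagged request arrives at time $s+O(z)$.

Put $w(t)=(\min(t,y)-\Delta t)^+$ for $t\ge0$, and $w(t)=0$ for $t<0$. Then $W^{\rm s}(t)=w(t)+O(z)$ throughout the window of Lemma 4. The upper bound follows from (5), where $h=O(z+y)$. The lower bound is needed only for $0\le t\le y/\Delta$, where it follows from (6) and $P^{\rm s}[0,t]\le kt-\min(t,y)$.

Let $\Phi(t)=at-w(t)$. Its slope is $k-1$ on $(0,y)$, $k$ on $(y,y/\Delta)$, and $a$ elsewhere. By (6) and (7),

$$D[u,d]=y\,\mathbf 1\{u\le y\le d\}+\Phi(d)-\Phi(u)+O(z+(d-u)/\ell).$$

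Since $a<c$ and $w\le y$, only $d-u=O(z+y)$ matters in (1), and there the error is $O(z)$. If $d<y$, all relevant slopes are below $c$, because $k-1<a$. Hence $U=O(z)$.

For $t\ge y$, define the concave function

$$V(t)=y+\Phi(t)-\Phi(y)-c(t-y).$$

If $d\ge y$, then up to $O(z)$, the maximum in (1) over $u\le y$ is $V(d)$. By concavity, the maximum over $y<u\le d$ is $(V(d)-y)^+$. Hence $U=V(d)^++O(z)$.

When the tagged request starts service, the unfinished short work consists of the later arrivals, up to $O(\ell)$. Therefore $w(d)=a(d-s)+O(z)$, that is,

$$\Phi(d)=as+O(z).$$

The function $\Phi$ is nondecreasing, and its restriction to $[y,\infty)$ has a Lipschitz inverse. This proves (14), with $s_0=\Phi(y)/a$ and $\bar U_y(s)=V(\Phi^{-1}(as))^+$ for $s\ge s_0$.

On $[y,y/\Delta]$, the function $V$ moves from $y$ to $\kappa y$ with slope $k-c$, and $ds=(k/a)\,dt$. Afterwards it has slope $a-c$, and $ds=dt$. Hence, for $c\ne k$,

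$$m(y,x)=\frac{(\kappa y-x)^+}{c-a}+\frac ka\cdot\frac{(\kappa y-x)^+-(y-x)^+}{k-c}.\tag{17}$$

For $c=k$, we have $\kappa=1$, and the second term is replaced by $(k/a)(1/\Delta-1)\,y\,\mathbf 1\{y>x\}$.

### C. Evaluation of the Tail

Put $\bar\kappa=1$ in Case 1 and $\bar\kappa=\max(1,\kappa)$ in Case 2, so that $\bar U_y\le\bar\kappa y$. If the tagged request is itself the long one, then $U\le\bar\kappa y+O(z)$. This follows from (15) in Case 1, and from (8) with $\Psi=(1-\Delta)y$ in Case 2.

The untagged long requests form a Poisson process of intensity $\lambda\,ds\,\Pr(X\in dy)$, whose total mass tends to zero. The probability that it has exactly one point, lying in a given set, is therefore asymptotic to the intensity of that set. For $y\le x^{1+\varepsilon}$, the support of $\bar U_y$ lies in $[0,L/2]$. Larger $y$ contribute negligibly to $\mathbb E[m(X,\cdot)]$, since $m(y,\cdot)\le Cy$.

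Thus (14) gives, up to negligible terms,

$$(1-o(1))\,\lambda\mathbb E[m(X,x+Cz)]-\epsilon_x\le\Pr(U>x)\le\lambda\mathbb E[m(X,x-Cz)]+\epsilon_x .$$

Here $\epsilon_x=Cz\,\bar F((x-Cz)/\bar\kappa)$ covers the range $|s-s_0|\le Cz$ and the case of a long tagged request.

Since $z=o(x/\log x)$, shifts of order $z$ change $\bar F$ and $G$ by a factor $1+o(1)$, and $\epsilon_x=o(G(x/\bar\kappa))$. By (16) and (17), it follows that

$$\Pr(U>x)\sim\lambda\,\mathbb E[m(X,x)].$$

In Case 1, the right side is $\lambda G(x)/(c-b)$, which agrees with (2). This proves the first assertion of Theorem 2 and completes the proof of Theorem 4.

In Case 2, use $\mathbb E[(\kappa X-x)^+]=\kappa G(x/\kappa)$ for $\kappa>0$, together with $G(ux)=o(G(x))$ for $u>1$.

- If $c<k$, then $\kappa>1$, and the terms in $(\kappa y-x)^+$ dominate (17).
- If $c>k$, then $\kappa<1$, and the term in $(y-x)^+$ dominates.
- If $c=k$, then $\mathbb E[X;X>x]\sim x\bar F(x)$ dominates $G(x)$.

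These give the three expressions in Theorem 2. ∎
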